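\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\smu}{{\ddot\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LO}{\mathcal{O}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Curvature as an obstruction to the deconvolution\\ of arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the probability $\chi(A)$, for an arbitrary distribution $\chi$ on $\R^d$, from the convolution of $\chi$ with a known error law whose characteristic function is real and at least $a>0$. If $A$ is a convex polyhedron, Kaiser's Neumann sums converge geometrically, uniformly in $\chi$, and $\chi(A)$ can be estimated from $n$ observations at the rate $n^{-1/2}$. Both statements fail for a ball in dimension $d\geq3$. Given a small $\eps>0$, for all sufficiently small $a$ and a Baire generic error law, the sums diverge exponentially for some absolutely continuous $\chi$, and the minimax risk is at least $n^{-1/d-\eps}$ for infinitely many $n$. The same holds, with $d-1$ in place of $d$ in the exponent, for every bounded $C^3$ domain in dimension $d\geq4$. In any dimension $d\geq2$, one curved boundary point makes the worst-case condition number grow faster than every power of $1/a$. Among piecewise $C^2$ convex bodies, polynomial growth therefore characterizes the polytopes.
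\end{abstract}

\section{Introduction}

Let $\chi$ and $\mu$ be probability measures on $\R^d$. Suppose that the error law $\mu$ is known, while the target $\chi$ is accessible only through the convolution
\begin{align*}
(\chi\ast\mu)(A)=\int_{\R^d}\chi(A-z)\,\mu(dz)\hspace{1cm}(A\subseteq\R^d\text{ Borel}).
\end{align*}
The characteristic functions (c.f. or c.fs.) satisfy $\Phi_{\chi\ast\mu}=\Phi_\chi\Phi_\mu$, and the difficulty of recovering $\chi$ is customarily measured by the decay of $\Phi_\mu$. This principle underlies the known rates for the estimation of a distribution function (d.f.) under smoothness conditions on the target \cite{Fan,HallLahiri,DGJ}. Recent work on the real line dispenses with such conditions \cite{Kaiser,Kaiser2,MMB}. In particular, Kaiser \cite{Kaiser} replaces $\mu$ by a symmetrization $\smu=\mu\ast\eta$ with $0\leq\Phi_\smu\leq1$ and approximates $\chi$ by the Neumann sums
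\begin{align}\label{Neumann}
\mathfrak{D}(\cdot,m):=\chi\ast\smu\ast\sum_{\ell=0}^m(\delta_0-\smu)^{\ast\ell}.
\end{align}
He proves convergence on half-lines under integrability, variation or periodicity conditions on the c.fs.. His construction makes sense in any dimension and on any Borel set. It raises the question for which sets the probabilities of a completely arbitrary distribution can be recovered in a stable way.

We examine this question in the situation that appears most harmless, in which $\Phi_\mu$ does not decay at all, say $\Phi_\mu\geq a>0$. Convolution with $\mu$ is then an isomorphism of every $L^2$ Sobolev space. It need not be an isomorphism of the space of measures. This phenomenon goes back to Wiener and Pitt \cite{WienerPitt}. Nikolski \cite{Nikolski} showed that, for measures of norm at most one, a lower bound $a\leq\frac12$ on the modulus of the transform does not control the norm of the inverse, and Ohrysko \cite{Ohrysko} recently proved that every $a>\frac12$ does. These results concern total variation, that is, the supremum over all Borel sets. They do not tell us whether anything goes wrong on a prescribed set, such as a cube or a ball.

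The purpose of this article is to show that cubes and balls behave in opposite ways. On convex polyhedra, the sums (\ref{Neumann}) converge geometrically, uniformly in $\chi$, whenever $\inf\Phi_\smu>0$. They also furnish an unbiased estimator with the rate $n^{-1/2}$ from $n$ observations. Our main result, Theorem \ref{ThmMain}, concerns a fixed ball $A\subset\R^d$ with $d\geq3$. Given a small $\eps>0$, let $a$ be sufficiently small. Then, for a Baire generic error law with $\Phi_\mu\geq a$,
\begin{align}\label{IntroRate}
\inf_{\widehat T}\sup_\chi\Ex\,|\widehat T-\chi(A)|\geq n^{-\frac1d-\eps}\hspace{1cm}\text{for infinitely many }n,
\end{align}
where the infimum extends over all estimators. Moreover, for every symmetrization with $\inf\Phi_\smu>0$, the sums $\mathfrak{D}(A,m)$ diverge exponentially for some absolutely continuous $\chi$. Thus a single probability suffers from a curse of dimensionality, under errors that attenuate no frequency by more than a constant factor. The same holds for every bounded $C^3$ domain in dimension $d\geq4$, with $d-1$ in place of $d$ in (\ref{IntroRate}). A weaker obstruction is present in all dimensions $d\geq2$. One curved boundary point suffices to make the worst-case condition number at least $\exp(ca^{-1/20})$ for small $a$, whereas for a polyhedron it is bounded by a power of $1/a$.

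Bounds for convolution powers that hold uniformly over large classes of distributions are the subject of \cite{ArakZaitsev}, and G\"otze and Zaitsev \cite{GoetzeZaitsev} carried them over to polyhedra. They concern powers of probability measures, whereas (\ref{Neumann}) involves a signed measure whose powers may grow exponentially in norm. The contrast between flat and curved boundaries is reminiscent of Fefferman's theorem on the ball multiplier \cite{Fefferman}, but the mechanism here is arithmetical. A quadratic phase is constant on spheres, and at the same time it almost factorizes over the digits of its argument.

After fixing the notation in \S\ref{SecNot}, we treat polyhedra in \S\ref{SecPoly}. In \S\ref{SecSym} we show how to turn a complex measure with a large inverse into an error law. This device yields the main theorem in \S\ref{SecMain} and the result on a single curved point in \S\ref{SecPoint}. We close in \S\ref{SecConc} with the questions that remain open. Two auxiliary results are deferred to the appendices.

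\section{Notation and preliminaries}\label{SecNot}

All measures are finite complex Borel measures. We write $\norm{\nu}$ for the total variation norm, $\nu\{x\}$ for the mass at $x$, $\delta_x$ for the Dirac measure and $\Phi_\nu(t):=\int e^{it\cdot x}\nu(dx)$. The conjugate $\nu^\dagger(A):=\overline{\nu(-A)}$ has the transform $\overline{\Phi_\nu}$, and $\exp(\nu):=\sum_{\ell\geq0}\nu^{\ast\ell}/\ell!$. If $\nu$ is finitely supported on $\Z^D$ and $\Phi_\nu$ has no zero, the Fourier coefficients of the smooth function $1/\Phi_\nu$ are summable and define the convolution inverse $\nu^{-1}$. We abbreviate $\ee(u):=e^{2\pi iu}$ and denote the first unit vector by $e_1$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

For $0<a<1$, let $\mathcal{E}_a$ be the set of probability measures $\mu$ on $\R^d$ whose c.f. is real and satisfies $\Phi_\mu\geq a$. It is closed under weak convergence, and hence a complete metric space for the Prokhorov distance. For each $s>0$, the integral $\int e^{-s|x|^2}\mu(dx)$ is a Gaussian average of $\Phi_\mu$. Letting $s\to\infty$, we find $\mu\{0\}\geq a$. Therefore $\mathcal{E}_a$ consists exactly of the measures
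\begin{align}\label{Decomp}
\mu=a\delta_0+(1-a)\tau,\hspace{1cm}\tau\text{ a probability measure with }\Phi_\tau\geq0.
\end{align}

As in \cite{Kaiser}, a symmetrization of a probability measure $\mu$ is a convolution $\smu=\mu\ast\eta$ with a probability measure $\eta$, such that $\Phi_\smu\geq0$. We call it \emph{regular} if $\inf\Phi_\smu>0$. Whenever $\inf|\Phi_\mu|>0$, the choice $\eta=\mu^\dagger$ is regular, and for $\mu\in\mathcal{E}_a$ so is $\eta=\delta_0$. With $\pi_\smu:=\delta_0-\smu$, the sum (\ref{Neumann}) telescopes to
\begin{align}\label{Bias}
\mathfrak{D}(A,m)=\chi(A)-(\chi\ast\pi_\smu^{\ast(m+1)})(A).
\end{align}
The next two quantities do not refer to any particular method of deconvolution.

\begin{definition}[condition number and minimax risk]
For a Borel set $A$ and an error law $\mu$, we put
\begin{align*}
\kappa(A,\mu)&:=\sup\{|\rho(A)|:\rho\text{ a real measure with }\norm{\mu\ast\rho}\leq1\},\\
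\mathcal{R}_n(A,\mu)&:=\inf_{\widehat T}\sup_\chi\Ex\,|\widehat T(Y_1,\dots,Y_n)-\chi(A)|.
\end{align*}
Here $\widehat T$ runs through all measurable functions, $\chi$ runs through all probability measures, and $Y_1,\dots,Y_n$ are independent with law $\chi\ast\mu$.
\end{definition}

Let $\kappa'$ be the smallest constant with $|\chi(A)-\chi'(A)|\leq\kappa'\norm{\chi\ast\mu-\chi'\ast\mu}$ for all probability measures $\chi,\chi'$. Since $|\rho(\R^d)|\leq\norm{\mu\ast\rho}$, subtraction of $\rho(\R^d)\delta_0$ from $\rho$ shows that $\kappa'\leq\kappa(A,\mu)\leq2\kappa'+1$. For the same reason, replacing $A$ by its complement changes $\kappa(A,\mu)$ by at most one.

\section{Convergence of the Neumann sums on polyhedra}\label{SecPoly}

We begin with the positive result, against which the later sections are to be compared.

\begin{theorem}[deconvolution on polyhedra]\label{ThmPoly}
Let $P\subseteq\R^d$ be an intersection of $N$ open or closed half-spaces, and let $\smu$ be a symmetrization of $\mu$ with $\Phi_\smu\geq a$, where $0<a\leq\frac12$. Then, for every probability measure $\chi$ and all $m\geq0$,
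\begin{align}\label{PolyConv}
\abs{\mathfrak{D}(P,m)-\chi(P)}\leq C_N(m+1)^{3N+1}(1-a)^{m+1}.
\end{align}
Furthermore, $\kappa(P,\mu)\leq C_Na^{-3N-2}$ and $\mathcal{R}_n(P,\mu)\leq C_Na^{-3N-2}n^{-1/2}$, the latter bound being achieved by an unbiased estimator. The constant $C_N$ depends only on $N$.
\end{theorem}

In particular, the theorem covers the d.f. of $\chi$ in every dimension. Its proof rests on the following lemma, in which a box means a product of intervals. The idea of replacing a measure by a small random sample from it is that of Maurey's empirical method \cite{Pisier}.

\begin{lemma}[exponentials on boxes]\label{LemExp}
For every symmetric probability measure $\sigma$ on $\R^N$, every box $Q$ and all $s\in\R$, we have $|\exp(is\sigma)(Q)|\leq C_N(1+|s|)^{3N}$.
\end{lemma}

\begin{proof}
Let $\lambda:=1+s^2$. Let $K$ be Poisson distributed with mean $\lambda$, and let $X_1,X_2,\dots$ have the law $\sigma$, all these variables being independent. Denote by $\Theta$ the convolution of the $K$ measures
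\begin{align*}
\delta_0+\frac{is}{2\lambda}(\delta_{X_j}+\delta_{-X_j})\hspace{1cm}(1\leq j\leq K).
\end{align*}
Then $\Ex\,\Theta(Q)=\Ex\,(\delta_0+is\sigma/\lambda)^{\ast K}(Q)=\exp(is\sigma)(Q)$. We apply Lemma \ref{LemBox} to the trigonometric polynomial $\prod_{j\leq K}(1+is\lambda^{-1}\cos\theta_j)$, whose modulus is at most $(1+\lambda^{-1})^{K/2}$. This gives
\begin{align*}
|\Theta(Q)|\leq C_N(K+1)^{3N/2}(1+\lambda^{-1})^{K/2}.
\end{align*}
Since $\Ex(1+\lambda^{-1})^K=e$ and $\Ex(K+1)^{3N}\leq C_N\lambda^{3N}$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPoly}]
We first show, for all $m\geq1$ and all $P$ as in the theorem, that
\begin{align}\label{PowerBound}
|\pi_\smu^{\ast m}(P)|\leq C_Nm^{3N+1}(1-a)^m.
\end{align}
The set $P$ is the preimage of a product $Q$ of half-lines under a linear map $\R^d\to\R^N$ (compare \cite{GoetzeZaitsev}). The image $\sigma$ of $\smu$ under this map is symmetric, with $a\leq\Phi_\sigma\leq1$. It remains to estimate $\rho(Q)$ for $\rho:=(\delta_0-\sigma)^{\ast m}$.

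Fix a smooth function $\psi$ that equals one on $(-\infty,0]$ and zero on $[\frac12,\infty)$. The function $g(u):=u^m\psi(m(u-1))\psi(-u)$ is supported in $[-\frac12,1+\frac1{2m}]$ and satisfies $|g^{(j)}|\leq C_jm^j$. Put $f(v):=(1-a)^mg(\frac{1-v}{1-a})$, so that $f(v)=(1-v)^m$ on $[a,1]$, and write $f(v)=\int h(s)e^{isv}ds$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
\int|h(s)|(1+|s|)^{3N}ds\leq C_N(\norm{f}_2+\norm{f^{(3N+1)}}_2)\leq C_Nm^{3N+1}(1-a)^m.
\end{align*}
Now $\Phi_\rho=\int h(s)e^{is\Phi_\sigma}ds$. For a centred non-degenerate Gaussian law $\gamma$ and a bounded box $Q'$, Fourier inversion and Fubini's theorem therefore yield
\begin{align*}
(\rho\ast\gamma)(Q')=\int h(s)\,(\exp(is\sigma)\ast\gamma)(Q')\,ds.
\end{align*}
Translates of boxes are boxes. Hence, by Lemma \ref{LemExp}, the right hand side obeys the bound in (\ref{PowerBound}). Letting $\gamma$ shrink to $\delta_0$, we obtain this bound for $\rho(Q')$, provided $|\rho|(\partial Q')=0$. The indicator of $Q$ is a pointwise limit of indicators of such boxes, which proves (\ref{PowerBound}).

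The estimate (\ref{PowerBound}) applies to all translates of $P$, so that (\ref{PolyConv}) follows from (\ref{Bias}). Moreover, the series $G(y):=\sum_{\ell\geq0}(\eta\ast\pi_\smu^{\ast\ell})(P-y)$ converges uniformly, with $|G|\leq C_Na^{-3N-2}$. For every measure $\rho'$ on $\R^d$, telescoping gives $\int G\,d(\mu\ast\rho')=\rho'(P)$. This bounds $\kappa(P,\mu)$, and $n^{-1}\sum_{j\leq n}G(Y_j)$ is the required estimator.
\end{proof}

\section{Symmetrization of complex lattice measures}\label{SecSym}

Our obstructions will first arise as complex measures on a lattice $\Z^D$. The next lemma converts them into error laws, by encoding the phases in additional coordinates. These coordinates also accommodate a prescribed factor $\tau$, which later serves to approximate an arbitrary element of $\mathcal{E}_a$.

\begin{lemma}[transfer to error laws]\label{LemTransfer}
Let $D,J\in\N$, and let $\tau$ be a finitely supported probability measure on $3\Z^J$ with $\Phi_\tau\geq0$. Let $R\geq1$, $0<b\leq1$ and $0<a\leq b^4/148$. Suppose that $\nu$ is a measure on $\Z^D\cap[-R,R]^D$ with $\norm{\nu}\leq1$ and $|\Phi_\nu|\geq b$, and let $E\subseteq\Z^D$. Then there exist
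\begin{itemize}
\item a probability measure $\sigma$ on $\Z^D\times\Z^J$ with $\Phi_\sigma\geq0$, supported in $[-2R,2R]^D\times[-2,2]^J$,
\item a number $2\leq M\leq Ca^{-1}\log(R/a)$, where $C$ depends only on $D$, $J$ and $\tau$,
\item a real measure $\tilde\rho$ on $\Z^D\times\Z^J$, supported in $[-MR,MR]^D\times[-M,M]^J$,
\end{itemize}
such that, with $\tilde\mu:=a\delta_0+(1-a)(\delta_0\otimes\tau)\ast\sigma$ and $V:=M^{D+J+1}$,
\begin{gather}
\norm{\tilde\mu\ast\tilde\rho}\leq2,\hspace{1cm}\norm{\tilde\rho}\leq VR^{D/2},\label{Tr1}\\
\sum_{w\in\Z^J}|\tilde\rho(\Z^D\times\{w\})|\leq V,\hspace{1cm}|\tilde\rho(E\times\{0\})|\geq\frac{|\nu^{-1}(E)|-1}{V}.\label{Tr2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\omega:=\nu\ast\nu^\dagger$, so that $\norm{\omega}\leq1$, $\Phi_\omega\geq b^2$ and $\omega\{-p\}=\overline{\omega\{p\}}$. With $\zeta:=\ee(\frac13)$, define two measures on $\Z^D\times\Z$ by $\beta:=\delta_0\otimes(\delta_{-1}+\delta_0+\delta_1)^{\ast2}$ and
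\begin{align*}
\alpha\{(p,j)\}:=\tfrac23\left(|\omega\{p\}|+\Re(\zeta^{-j}\omega\{p\})\right)\hspace{1cm}(p\in\Z^D,\ j\in\{-1,0,1\}).
\end{align*}
Both are non-negative and symmetric. We have $\norm{\beta}=9$, $\norm{\alpha}\leq2$ and $\sum_j\zeta^j\alpha\{(p,j)\}=\omega\{p\}$. Consequently $\Phi_\alpha(t,\pm\frac{2\pi}3)=\Phi_\omega(\pm t)\geq b^2$. If $h$ denotes the distance from $\theta$ to $\pm\frac{2\pi}{3}+2\pi\Z$, it follows that $\Phi_\alpha(t,\theta)\geq b^2-2h$. On the other hand, $\Phi_\beta(t,\theta)=(1+2\cos\theta)^2\geq h^2/4$. Hence
\begin{align*}
\Phi_\alpha+8b^{-2}\Phi_\beta\geq b^2-2h+2b^{-2}h^2\geq\tfrac12b^2.
\end{align*}
The mass $Z$ of $\alpha+8b^{-2}\beta$ lies between $1$ and $74b^{-2}$. Thus $Z^{-1}(\alpha+8b^{-2}\beta)$ is a probability measure whose c.f. is at least $a$. By (\ref{Decomp}), it equals $a\delta_0+(1-a)\sigma$ for a probability measure $\sigma$ with $\Phi_\sigma\geq0$. We identify $\Z$ with the first axis of $\Z^J$, and thereby $\sigma$ and $\tilde\mu$ are defined.

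Next, put $\tilde\pi:=\delta_0-\tilde\mu$, so that $0\leq\Phi_{\tilde\pi}\leq1-a$. For an integer $L\geq2$ that depends only on $\tau$, the power $\tilde\pi^{\ast m}$ is supported in $[-2mR,2mR]^D\times[-Lm,Lm]^J$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}\label{CS}
\norm{\tilde\pi^{\ast m}}\leq(4mR+1)^{D/2}(2Lm+1)^{J/2}(1-a)^m.
\end{align}
In the same way, the marginal of $\tilde\pi^{\ast m}$ on $\Z^J$ has norm at most $(2Lm+1)^{J/2}$. By (\ref{CS}), there is a positive integer $m_0\leq Ca^{-1}\log(R/a)$ with $\sum_{m\geq m_0}\norm{\tilde\pi^{\ast m}}\leq1$. The Neumann sum $\rho_0:=\sum_{m<m_0}\tilde\pi^{\ast m}$ then satisfies $\norm{\tilde\mu\ast\rho_0}\leq2$ and $\norm{\tilde\mu^{-1}-\rho_0}\leq1$.

Finally, for a measure $\rho$ on $\Z^D\times\Z^J$, let $(\Pi\rho)\{p\}:=\sum_w\zeta^{w_1}\rho\{(p,w)\}$. The map $\Pi$ preserves convolution and does not increase norms. It sends $\delta_0\otimes\tau$ to $\delta_0$, $\beta$ to $0$ and $\alpha$ to $\omega$. Therefore $\Pi\tilde\mu=Z^{-1}\omega$, and
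\begin{align*}
\nu^{-1}=Z^{-1}\nu^\dagger\ast\Pi\tilde\mu^{-1}.
\end{align*}
Since $\norm{Z^{-1}\nu^\dagger}\leq1$, there is $p\in\Z^D\cap[-R,R]^D$ with $|(\Pi\rho_0)(E-p)|\geq|\nu^{-1}(E)|-1$. Hence some $w\in\Z^J\cap[-Lm_0,Lm_0]^J$ fulfills
\begin{align*}
|\rho_0((E-p)\times\{w\})|\geq(2Lm_0+1)^{-J}(|\nu^{-1}(E)|-1).
\end{align*}
The assertions follow with $\tilde\rho:=\rho_0\ast\delta_{(p,-w)}$ and $M:=3Lm_0$.
\end{proof}

\section{Ill-posedness on ellipsoids and smooth domains}\label{SecMain}

We now turn to the main result. It applies to the following sets.

\begin{assumption}\label{AssSet}
The set $A\subset\R^d$ and the integer $D\geq3$ satisfy one of two conditions:
\begin{enumerate}
\item[(a)] $A$ is the interior of an ellipsoid and $D=d$.
\item[(b)] $A$ is non-empty, open and bounded, near each boundary point it is the region on one side of a $C^3$ hypersurface, and $D=d-1$.
\end{enumerate}
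\end{assumption}

\begin{theorem}[generic ill-posedness]\label{ThmMain}
Suppose that Assumption \ref{AssSet} holds, and let $0<\eps\leq\frac18$. There exists $a_0=a_0(D,\eps)>0$ such that, for each $0<a\leq a_0$, all $\mu$ in a dense $G_\delta$ subset of $\mathcal{E}_a$ have the following properties.
\begin{enumerate}
\item[(1)] $\kappa(A,\mu)=\infty$.
\item[(2)] For every regular symmetrization of $\mu$, there is an absolutely continuous probability measure $\chi$ with
\begin{align*}
\limsup_{m\to\infty}\abs{\mathfrak{D}(A,m)}^{1/m}>1.
\end{align*}
\item[(3)] $\mathcal{R}_n(A,\mu)\geq n^{-1/D-\eps}$ for infinitely many $n$, even if only absolutely continuous targets are admitted.
\end{enumerate}
\end{theorem}

Note that $\frac1D+\eps<\frac12$, while by Theorem \ref{ThmPoly} the very same error laws permit the rate $n^{-1/2}$ on every polyhedron. Some restriction on $a$ is necessary, because $\norm{\delta_0-\mu}\leq2(1-a)<1$ for $a>\frac12$. It is also essential that the target is arbitrary. Indeed, if $\Phi_\smu\geq a'$ and $f\in L^2(\R^d)$, Plancherel's theorem gives
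\begin{align}\label{L2}
\abs{\int_A\pi_\smu^{\ast m}\ast f\,dx}\leq\norm{\ONE_A}_2\norm{f}_2(1-a')^m.
\end{align}
The divergence is thus invisible for square integrable densities. The proof of the theorem occupies the rest of this section.

\subsection{Factorization of a quadratic phase}

The expansion of a product into digits that we use below is familiar from the fast Fourier transform \cite{CooleyTukey}. The geometric decay of the interactions between the digits was exploited by Coppersmith \cite{Coppersmith}.

\begin{lemma}[large inverses on balls]\label{LemBall}
Let $D\geq3$ and $\eps>0$. There is an odd integer $q\geq3$ such that the following holds for all large $k$, with $R:=q^{2k}$ and $z:=k^2Re_1$. There exist a measure $\nu$ on $\Z^D\cap[0,R)^D$ and a radius $r$ with
\begin{align*}
\norm{\nu}\leq1,\hspace{0.8cm}|\Phi_\nu|\geq\frac1{2q},\hspace{0.8cm}r^2\in\Z+\tfrac12,\hspace{0.8cm}|r-k^2R|\leq DR,
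\end{align*}
for which the set $E:=\{p\in\Z^D:|p-z|<r\}$ satisfies $|\nu^{-1}(E)|\geq R^{D/2-1-\eps}$.
\end{lemma}

After a translation of $\nu$, the lemma states that the spherical partial sums of the Fourier series of $1/\Phi_\nu$ cannot be bounded in terms of $\norm{\nu}$ and $\inf|\Phi_\nu|$.

\begin{proof}
Let $q\geq3$ be odd. Its size will be fixed at the end.

\emph{Step 1: digits.} Write an integer $0\leq x<R$ as $\sum_{j<2k}x_jq^j$, with digits $0\leq x_j<q$. Then $x^2/R\equiv B(x)+W(x)$ modulo one, where
\begin{align*}
B(x):=\frac2q\sum_{j<k}x_jx_{2k-1-j},\hspace{1cm}W(x):=\sum_{j+l\leq2k-2}q^{j+l+2-2k}\,\frac{x_j}q\,\frac{x_l}q.
\end{align*}
Each value of $j+l$ occurs at most $2k$ times, so the coefficients $q^{j+l+2-2k}$ add up to at most $3k$. For $0\leq u\leq1$, we have
\begin{align*}
u=\frac12-\frac4{\pi^2}\sum_{l\geq1\text{ odd}}\frac{\cos(\pi lu)}{l^2},
\end{align*}
and the moduli of the coefficients in this expansion add up to one. We insert it for every factor $x_j/q$ in $W$ and expand the exponential function. This leads to a countable sum
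\begin{align*}
\ee(-W(x))=\sum_{\theta\in\R^{2k}}c_\theta\,\ee\Big(\sum_j\theta_jx_j\Big),\hspace{1cm}\sum_\theta|c_\theta|\leq e^{6\pi k}.
\end{align*}
Since $\ee(x^2/R-B(x))\,\ee(-W(x))=1$, summation over $x$ shows that some $\theta$ fulfills
\begin{align}\label{Theta}
\Big|\sum_{0\leq x<R}\ee\Big(\frac{x^2}R-B(x)+\sum_j\theta_jx_j\Big)\Big|\geq Re^{-6\pi k}.
\end{align}

\emph{Step 2: factors with bounded transforms.} For this $\theta$, $0\leq j<k$ and $j':=2k-1-j$, define
\begin{align*}
\lambda_j:=\frac1{q(3+\log q)}\sum_{u,v=0}^{q-1}\ee\Big(-\frac{2uv}q+\theta_ju+\theta_{j'}v\Big)\,\delta_{uq^j+vq^{j'}}.
\end{align*}
Clearly $\norm{\lambda_j}\leq q$. As $q$ is odd, for any real $y$ the points $y-2u/q$ form a grid of mesh $1/q$ modulo one. The bound for geometric sums therefore gives
\begin{align*}
\sum_{u=0}^{q-1}\Big|\sum_{v=0}^{q-1}\ee\Big(v\Big(y-\frac{2u}q\Big)\Big)\Big|\leq2q+2\sum_{l=1}^q\frac q{2l}\leq q(3+\log q),
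\end{align*}
whence $|\Phi_{\lambda_j}|\leq1$. We place a copy of each $\lambda_j$ on each of the $D$ axes of $\Z^D$. Call the resulting measures $\Lambda_1,\dots,\Lambda_K$, where $K:=Dk$, and let $\Lambda$ be their convolution. It is supported in $[0,R)^D$. By (\ref{Theta}) and $q^k=R^{1/2}$,
\begin{align}\label{Corr}
\Big|\sum_p\ee\Big(\frac{|p|^2}R\Big)\Lambda\{p\}\Big|\geq R^{D/2}\left(e^{6\pi}(3+\log q)\right)^{-K}.
\end{align}

\emph{Step 3: from the phase to a ball.} Since $z\in R\Z^D$, we may replace $|p|^2$ by $|p-z|^2$ in (\ref{Corr}). On the support of $\Lambda$, the distance $|p-z|$ differs from $k^2R$ by at most $\sqrt DR$. The integers $|p-z|^2$ thus lie in an interval of length at most $4\sqrt Dk^2R^2$, on which $l\mapsto\ee(l/R)$ has variation at most $8\pi\sqrt Dk^2R$. Summation by parts with respect to $l=|p-z|^2$ produces an integer $l_0$ in this interval for which, with $r^2:=l_0+\frac12$,
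\begin{align}\label{BallMass}
|\Lambda(E)|\geq c_Dk^{-2}R^{D/2-1}\left(e^{6\pi}(3+\log q)\right)^{-K}.
\end{align}
Also $|r-k^2R|\leq\sqrt DR+1\leq DR$.

\emph{Step 4: from the product to an inverse.} For complex numbers $\xi_1,\dots,\xi_K$ of modulus one, put
\begin{align*}
\nu_\xi:=\delta_0-\frac1{2K}\sum_{j=1}^K\xi_j\Lambda_j.
\end{align*}
Then $\norm{\nu_\xi}\leq q$ and $|1-\Phi_{\nu_\xi}|\leq\frac12$. Expand $1/\Phi_{\nu_\xi}$ into a geometric series, which converges uniformly, and extract the coefficient of $\xi_1\cdots\xi_K$. If the $\xi_j$ are independent and uniformly distributed on the circle, we obtain, for the finite set $E$,
\begin{align*}
\Ex\big[\,\overline{\xi_1\cdots\xi_K}\;\nu_\xi^{-1}(E)\big]=\frac{K!}{(2K)^K}\Lambda(E).
\end{align*}
Hence $|\nu_\xi^{-1}(E)|\geq(2e)^{-K}|\Lambda(E)|$ for some $\xi$, and we let $\nu:=\nu_\xi/q$. Finally, choose $q$ so large that $(2e^{1+6\pi}(3+\log q))^D\leq q^\eps$. Then (\ref{BallMass}) gives $|\nu^{-1}(E)|\geq c_Dk^{-2}R^{D/2-1-\eps/2}$, which suffices for large $k$.
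\end{proof}

The centre $z$ was put far away from the support of $\nu$, so that only a small cap of the sphere matters. Such a cap can be fitted to the boundary of $A$.

\begin{lemma}[placement at the boundary]\label{LemPlace}
Under Assumption \ref{AssSet}, there is $x_0\in\partial A$ with the following property. In the setting of Lemma \ref{LemBall}, fix $C>0$ and put $U:=\Z^D\cap[-CkR,CkR]^D$. For large $k$, there are affine maps $S:\R^D\to\R^d$ with $\max_{p\in U}|S(p)-x_0|\to0$, as $k\to\infty$, such that the ball of radius $R^{-15}$ about $S(p)$ lies in $A$ for $p\in U\cap E$ and is disjoint from $A$ for $p\in U\setminus E$.
\end{lemma}

\begin{proof}
The points $y_p:=(p-z)/r$ tend to $-e_1$, uniformly in $p\in U$. Since $r^2\in\Z+\frac12$, for large $k$,
\begin{align*}
\abs{1-|y_p|^2}\geq(2r^2)^{-1}\geq R^{-4},
\end{align*}
and $1-|y_p|^2$ is positive exactly for $p\in E$. In case (a), use affine coordinates in which $A$ is the unit ball, and take $x_0:=-e_1$ and $S(p):=y_p$.

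In case (b), let $x_0$ be a point of the closure of $A$ that is farthest from the origin. Then $A$ lies in a ball whose boundary passes through $x_0$, so the second fundamental form at $x_0$ is definite. In suitable affine coordinates $(y,v)\in\R^D\times\R$ centred at $x_0$, the set $A$ is therefore locally given by $v>\varphi(y)$, with a $C^3$ function $\varphi(y)=|y|^2+\LO(|y|^3)$. Take $S(p):=(R^{-5}y_p,R^{-10})$. Throughout the ball of radius $R^{-15}$ about $S(p)$, we have
\begin{align*}
v-\varphi(y)=R^{-10}(1-|y_p|^2)+\LO(R^{-15}),
\end{align*}
and the first term determines the sign.
\end{proof}

\subsection{Arguments of Baire category}

Fix $A$, $D$ and $\eps$ as in Theorem \ref{ThmMain}. Take $q$ from Lemma \ref{LemBall}, and let $a_0:=(2q)^{-4}/148$. A real function $f$ on $\R^d$ will be called an \emph{$R$-witness} for $\mu$ if
\begin{align}\label{Witness}
\norm{\mu\ast f}_1<3,\hspace{0.6cm}\norm{f}_1\leq R^{D/2+\eps},\hspace{0.6cm}\norm{f}_2\leq R^{9d},\hspace{0.6cm}\abs{\int_Af\,dx}\geq R^{D/2-1-2\eps}.
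\end{align}

\begin{lemma}[abundance of witnesses]\label{LemBaire}
Let $0<a\leq a_0$ and $l\in\N$. The set $\mathcal{G}_l$ of all $\mu\in\mathcal{E}_a$ that possess an $R$-witness for some $R\geq l$ is open and dense in $\mathcal{E}_a$.
\end{lemma}

\begin{proof}
Translation is continuous in $L^1$. Hence, for fixed $f$, the map $\mu\mapsto\mu\ast f$ is continuous from the weak topology to $L^1$, and $\mathcal{G}_l$ is open.

To prove density, consider any $\mu_0=a\delta_0+(1-a)\tau_0\in\mathcal{E}_a$. Let $x_0$ be as in Lemma \ref{LemPlace}. Because $\partial A$ is a null set, almost every $d\times d$ matrix $T$ is invertible and satisfies $x_0+Tw\notin\partial A$ for all $w\in\Z^d\setminus\{0\}$. Since $\partial A$ is compact, we then even have
\begin{align}\label{Away}
\inf_{w\in\Z^d\setminus\{0\}}\operatorname{dist}(x_0+Tw,\partial A)>0.
\end{align}
Fix such a $T$ of small norm. By Lemma \ref{LemDisc}, there is a finitely supported probability measure $\tau$ on $3\Z^d$ with $\Phi_\tau\geq0$, whose image $T\tau$ is close to $\tau_0$.

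We now let $k\to\infty$ and apply Lemma \ref{LemTransfer}, with $J=d$ and $b=(2q)^{-1}$, to $\nu$ and $E$ from Lemma \ref{LemBall}. Here $M=\LO(k)$, so that $V$ is bounded by a power of $\log R$, and Lemma \ref{LemPlace} applies with $U\supseteq\Z^D\cap[-MR,MR]^D$. Let $\rho$ be the image of $\tilde\rho$ under the affine map $(p,w)\mapsto S(p)+Tw$, and let $\mu$ be the image of $\tilde\mu$ under its linear part. Then $\mu\in\mathcal{E}_a$ and $\norm{\mu\ast\rho}\leq2$. Moreover,
\begin{align*}
\mu=a\delta_0+(1-a)(T\tau)\ast\sigma',
\end{align*}
where the probability measure $\sigma'$ is supported within distance $2\sqrt d\,\norm{T}+o(1)$ of the origin. Thus $T$ and $\tau$ can be chosen so that $\mu$ lies in a prescribed neighbourhood of $\mu_0$ for all large $k$.

Let $f$ be the convolution of $\rho$ with the uniform density on the centred ball of radius $R^{-15}$. By (\ref{Tr1}), we have $\norm{\mu\ast f}_1\leq2$, $\norm{f}_1\leq VR^{D/2}$ and $\norm{f}_2\leq C_dVR^{D/2+15d/2}$. These imply the first three conditions in (\ref{Witness}) for large $k$. Lemma \ref{LemPlace} and (\ref{Away}) show, again for large $k$, that
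\begin{align*}
\int_Af\,dx=\tilde\rho(E\times\{0\})+\sum_{w\neq0}\ONE_A(x_0+Tw)\,\tilde\rho(\Z^D\times\{w\}).
\end{align*}
According to (\ref{Tr2}), the modulus of the right hand side is at least $V^{-1}(R^{D/2-1-\eps}-1)-V$. Since $D\geq3$, this eventually exceeds $R^{D/2-1-2\eps}$. Hence $\mu\in\mathcal{G}_l$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
By Baire's theorem, $\bigcap_l\mathcal{G}_l$ is a dense $G_\delta$ subset of $\mathcal{E}_a$. Any $\mu$ in this set has $R$-witnesses $f$ for arbitrarily large $R$. Because $D/2-1-2\eps\geq\frac14$, statement (1) is immediate.

For (2), let $\smu=\mu\ast\eta$ be regular, and let $N_\ell$ be the norm of the functional $g\mapsto\int_A\pi_\smu^{\ast\ell}\ast g\,dx$ on the real space $L^1(\R^d)$. We integrate the identity
\begin{align*}
f=\sum_{\ell<m}\pi_\smu^{\ast\ell}\ast\eta\ast\mu\ast f+\pi_\smu^{\ast m}\ast f
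\end{align*}
over $A$. By (\ref{L2}) and (\ref{Witness}), the last term contributes at most one if $m=\lceil C\log R\rceil$, with a suitable $C$ independent of $R$. Thus $3\sum_{\ell<m}N_\ell\geq R^{1/4}-1$ for arbitrarily large $R$. It follows that $\vartheta^{-\ell}N_\ell$ is unbounded for some $\vartheta>1$. The Banach--Steinhaus theorem provides $g\in L^1(\R^d)$ for which $\vartheta^{-\ell}\int_A\pi_\smu^{\ast\ell}\ast g\,dx$ is unbounded. The same is then true of the positive or the negative part of $g$. After normalization, this part is the density of a probability measure $\chi$, and (\ref{Bias}) completes the argument.

For (3), we use Le Cam's two-point method (see Ch.~2 in \cite{Tsybakov}). Observe that $|\int f\,dx|=|\int\mu\ast f\,dx|<3$. By subtracting a multiple of a probability density from $f$, we obtain $f_0$ with $\int f_0\,dx=0$ and $\norm{f-f_0}_1\leq3$. Put $g:=\mu\ast f_0$ and $H:=R^{D/2+\eps}+3$, so that $\norm{g}_1\leq6$ and $\norm{f_0}_1\leq H$. There are thus probability densities $p_0$ and $p_1$ with
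\begin{align*}
p_0\geq\frac{|f_0|}{2H}+\frac{|g|}{12},\hspace{1cm}p_1=p_0+\frac{f_0}{2H}.
\end{align*}
The atom of $\mu$ at the origin guarantees that $\mu\ast p_0\geq a|g|/12$. Consequently,
\begin{align*}
\int\frac{(\mu\ast p_1-\mu\ast p_0)^2}{\mu\ast p_0}\,dx\leq\frac{3\norm{g}_1}{aH^2}\leq\frac{18}{aH^2}.
\end{align*}
Let $n:=\lfloor aH^2/36\rfloor$, and denote by $P_0$ and $P_1$ the corresponding laws of $n$ observations. The likelihood ratio $dP_1/dP_0$ has second moment at most $e^{1/2}<2$ under $P_0$. Hence $\norm{P_1-P_0}\leq1$, and the minimum of the two laws has mass at least $\frac12$. For every estimator, the two risks therefore add up to at least $\frac12|\int_A(p_1-p_0)dx|$. For large $R$, we arrive at
\begin{align*}
\mathcal{R}_n(A,\mu)\geq\frac{R^{D/2-1-2\eps}-3}{8H}\geq cR^{-1-3\eps}\geq c\,n^{-\frac{1+3\eps}{D+2\eps}},
\end{align*}
with $c$ independent of $R$. Since $\frac{1+3\eps}{D+2\eps}<\frac1D+\eps$, the proof is finished.
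\end{proof}

\section{Instability at a single curved point}\label{SecPoint}

The exponent $D/2-1$ in Lemma \ref{LemBall} vanishes in the plane. Nevertheless, one non-zero principal curvature already rules out the polynomial bounds of Theorem \ref{ThmPoly}. We call $x_0$ a \emph{curved point} of a Borel set $A$ if the following holds. Near $x_0$, the set $A$ consists of one side of a $C^2$ hypersurface through $x_0$, together with any part of this hypersurface, and the second fundamental form at $x_0$ is not zero.

\begin{theorem}[superpolynomial growth of $\kappa$]\label{ThmPoint}
There are absolute constants $c,a_1>0$ such that every Borel set $A\subseteq\R^d$, $d\geq2$, with a curved point satisfies
\begin{align*}
\sup_{\mu\in\mathcal{E}_a}\kappa(A,\mu)\geq\exp(ca^{-1/20})\hspace{1cm}(0<a\leq a_1).
\end{align*}
\end{theorem}

Together with Theorem \ref{ThmPoly}, this leads to a characterization. A convex body is called piecewise $C^2$ if its boundary is the union of the closures of finitely many connected, relatively open $C^2$ hypersurfaces.

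\begin{corollary}[characterization of polytopes]\label{CorChar}
For a piecewise $C^2$ convex body $A\subset\R^d$, $d\geq2$, the quantity $\sup_{\mu\in\mathcal{E}_a}\kappa(A,\mu)$ is bounded by a power of $1/a$, as $a\downarrow0$, if and only if $A$ is a polytope.
\end{corollary}

\begin{proof}
Polytopes are covered by Theorem \ref{ThmPoly}. Conversely, a polynomial bound excludes curved points. Each of the finitely many hypersurfaces then lies in a supporting hyperplane of $A$. These hyperplanes cover $\partial A$, so $A$ is the intersection of the corresponding half-spaces.
\end{proof}

To prove Theorem \ref{ThmPoint}, we need a substitute for Lemma \ref{LemBall} for the parabolic region $\Gamma:=\{y\in\R^2:y_2>y_1^2\}$. This time the digits are those of the frequencies.

\begin{lemma}[large inverses on a parabolic region]\label{LemParabola}
For all large $s$, there are a measure $\nu$ on $\Z^2\cap[-e^s,e^s]^2$ with $\norm{\nu}\leq1$ and $|\Phi_\nu|\geq(4s)^{-1}$, and an affine map $S$ of $\R^2$ with $S(\Z^2)\cap\partial\Gamma=\emptyset$, such that $E:=\{p\in\Z^2:S(p)\in\Gamma\}$ satisfies $|\nu^{-1}(E)|\geq\exp(cs^{1/5})$.
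\end{lemma}

\begin{proof}
In this proof, $\widehat F(\xi):=\int\ee(\xi\cdot y)F(y)dy$, and likewise for measures. Put $k:=\lfloor s^{1/5}\rfloor$. We use the change of variables
\begin{align*}
\xi_1=2^{4k}u_1,\hspace{1cm}\xi_2=1+2^{-3k}u_2.
\end{align*}

\emph{Step 1: approximation of a phase.} For $u\in[0,1]^2$, the function $\xi_1^2/(4\xi_2)$ differs by at most $2^{-k}$ from the quartic polynomial
\begin{align*}
2^{8k-2}u_1^2\,(1-2^{-3k}u_2+2^{-6k}u_2^2).
\end{align*}
Truncating $u_1$ and $u_2$ after $9k$ binary digits changes this polynomial by $\LO(2^{-k})$. The result is a linear combination of $\LO(k^4)$ products of at most four digits. These products are integers. Hence, modulo one, we may assume that all coefficients lie in $[0,1)$.

The $j$-th digit of $u_l$ is $w(2^{j-1}u_l)$, where $w$ is the $1$-periodic extension of $\ONE_{[1/2,1)}$. We replace $w$ by its Fej\'er mean of degree $k^5$. This mean has values in $[0,1]$, its $L^1$-distance from $w$ is $\LO(k^{-5}\log k)$, and the moduli of its Fourier coefficients add up to $\LO(\log k)$. We thereby obtain a real trigonometric polynomial $\psi(u)$ of degree at most $4k^52^{9k}$, the moduli of whose coefficients add up to $\LO(k^4\log^4k)$, with
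\begin{align}\label{PhaseApprox}
\int_{[0,1]^2}\abs{\ee\Big(\frac{\xi_1^2}{4\xi_2}-\psi(u)\Big)-1}du\to0\hspace{1cm}(s\to\infty).
\end{align}
Let $\omega$ be the measure on $\Z^2$ with $\widehat\omega=-2\pi\psi/s$. For large $s$, it is supported in $[-e^s,e^s]^2$, and $\norm{\omega}\leq1$. The measure $\Omega:=\exp(is\omega)$ has the transform $\ee(-\psi)$.

\emph{Step 2: from the phase to the parabola.} By Fresnel's integral, every Schwartz function $F$ on $\R^2$ fulfills
\begin{align*}
\int\ee(\xi_2(y_2-y_1^2))F(y)\,dy=\frac{e^{-i\pi/4}}{\sqrt{2\xi_2}}\int\ee\Big(\frac{\xi_1^2}{4\xi_2}\Big)\widehat F(\xi)\,d\xi_1\hspace{1cm}(\xi_2>0).
\end{align*}
We integrate this identity against a fixed smooth function of $\xi_2$, with compact support in $(0,\infty)$, that equals $e^{i\pi/4}\sqrt{2\xi_2}$ on $[1,2]$. This yields a fixed Schwartz function $g$ on $\R$ such that
\begin{align}\label{Fresnel}
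\int g(y_2-y_1^2)F(y)\,dy=\int\ee\Big(\frac{\xi_1^2}{4\xi_2}\Big)\widehat F(\xi)\,d\xi,
\end{align}
whenever $\widehat F$ is supported in $\R\times[1,2]$.

Fix a smooth probability density $\gamma$ with compact support in $(0,1)^2$, and define $\phi$ by $\widehat\phi(\xi)=\gamma(u)$. The norm $\norm{\phi}_1$ does not depend on $k$. Let $S_0(p):=(2^{-4k}p_1,2^{3k}p_2)$, and let $F$ be the convolution of $\phi$ with the image of $\Omega$ under $S_0$. Since $\psi$ is periodic and $2^{3k}$ is an integer, $\widehat F(\xi)=\gamma(u)\ee(-\psi(u))$. By (\ref{PhaseApprox}) and $d\xi=2^kdu$, the modulus of (\ref{Fresnel}) is at least $2^{k-1}$ for large $s$. On the other hand, $g(v)=\int g'(t)\ONE_{\{v>t\}}dt$, so the left hand side of (\ref{Fresnel}) equals
\begin{align*}
\int_\R\int_{\R^2}g'(t)\phi(x)\,\Omega\big(\{p:S_0(p)+x-(0,t)\in\Gamma\}\big)\,dx\,dt.
\end{align*}
Therefore $|\Omega(\{p:S_0(p)+x\in\Gamma\})|\geq c2^k$ for all $x$ in a set of positive Lebesgue measure. We pick such an $x$ outside the null set $\partial\Gamma-S_0(\Z^2)$ and put $S:=S_0+x$. Then $|\Omega(E)|\geq c2^k$.

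\emph{Step 3: from the exponential to an inverse.} The transform of $\omega$ has its values in $[-1,1]$. Hence $z\delta_0-\omega$ is invertible for all complex $z\notin[-1,1]$. Cauchy's formula in the algebra of measures on $\Z^2$ gives
\begin{align*}
\Omega=\frac1{2\pi i}\oint e^{isz}(z\delta_0-\omega)^{-1}dz,
\end{align*}
where we integrate along the rectangle with vertices $\pm2\pm i/s$. On this contour, $|e^{isz}|\leq e$, $|z|\leq3$ and $|z-\widehat\omega|\geq1/s$. Thus $|(z\delta_0-\omega)^{-1}(E)|\geq c2^k$ at one of its points, and $\nu:=\frac14(z\delta_0-\omega)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPoint}]
Define $s$ by $a=(4s)^{-4}/148$. We apply Lemma \ref{LemTransfer}, with $D=2$, $J=1$, $\tau=\delta_0$, $b=(4s)^{-1}$ and $R=e^s$, to $\nu$ and $E$ from Lemma \ref{LemParabola}. Here $V$ is bounded by a fixed power of $1/a$.

Consider the plane through the curved point that is spanned by the normal and by a tangent direction of non-zero normal curvature. In suitable affine coordinates on this plane, centred at the curved point, the hypersurface appears as a curve $y_2=y_1^2+o(y_1^2)$. After passing to the complement if necessary, we may assume that $A$ lies above this curve. For $h>0$, map $\Z^2\times\Z$ into the plane by
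\begin{align*}
(p,w)\mapsto(hy_1,\,h^2y_2+hw),\hspace{1cm}\text{where }y=S(p).
\end{align*}
Let $\rho$ be the image of $\tilde\rho$ under this affine map, and let $\mu$ be the image of $\tilde\mu$ under its linear part. Then $\mu\in\mathcal{E}_a$ and $\norm{\mu\ast\rho}\leq2$.

The support of $\tilde\rho$ is finite, and $S(p)\notin\partial\Gamma$. So, for sufficiently small $h$, a point $(p,w)$ of this support is mapped into $A$ if and only if either $w>0$, or $w=0$ and $p\in E$. From (\ref{Tr2}) we conclude that
\begin{align*}
2\kappa(A,\mu)\geq|\rho(A)|\geq V^{-1}\big(\exp(cs^{1/5})-1\big)-V.
\end{align*}
Since $s$ is a constant multiple of $a^{-1/4}$, the theorem follows.
\end{proof}

\section{Conclusion}\label{SecConc}

When the target distribution is arbitrary, a lower bound on the c.f. of the errors does not by itself settle the difficulty of deconvolution. The geometry of the set in question enters as well. For polyhedra, Kaiser's Neumann sums with a regular symmetrization solve the problem at the parametric rate. For ellipsoids in dimension at least three, and for bounded $C^3$ domains in dimension at least four, no method attains this rate under generic errors from $\mathcal{E}_a$ with small $a$.

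Several questions are not answered here. For a disc in the plane, and for general smooth bodies in $\R^3$, Theorem \ref{ThmPoint} shows that the worst-case condition number grows faster than any power of $1/a$, but we do not know whether it can be infinite. We have not proved an upper bound that matches the exponent $1/D$ in Theorem \ref{ThmMain}. Finally, we made no attempt to optimize $a_0$ or the exponents in Theorems \ref{ThmPoly} and \ref{ThmPoint}.

\appendix

\section{Partial sums over boxes}

The following estimate combines the size of the Dirichlet kernel with the classical bound for the integer weights of a threshold function \cite{MTT}.

\begin{lemma}\label{LemBox}
Let $K\geq0$ and $x_1,\dots,x_K\in\R^N$, and let $Q\subseteq\R^N$ be a box. For arbitrary complex coefficients $c_v$, indexed by $v\in\{-1,0,1\}^K$, we have
\begin{align*}
\Big|\sum_vc_v\ONE_Q\Big(\sum_jv_jx_j\Big)\Big|\leq C_N(K+1)^{3N/2}\sup_{\theta\in\R^K}\Big|\sum_vc_ve^{iv\cdot\theta}\Big|.
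\end{align*}
\end{lemma}

\begin{proof}
It suffices to represent $v\mapsto\ONE_Q(\sum_jv_jx_j)$ as $\int e^{iv\cdot\theta}\omega(d\theta)$, with $\norm{\omega}\leq C_N(K+1)^{3N/2}$. Products of such functions correspond to convolutions of the measures, and on a finite set the indicator of an interval is a difference of indicators of half-lines. We may thus assume that $N=1$ and that $Q$ is a half-line.

Put $s_v:=1$ if $\sum_jv_jx_j\in Q$, and $s_v:=-1$ otherwise. The finite system of inequalities $s_v(w_0+w\cdot v)\geq1$ has a solution $(w_0,w)\in\R^{K+1}$. Its solution set has a vertex, because the vectors $(1,v)$ span $\R^{K+1}$. Compute this vertex by Cramer's rule, and multiply it by the modulus of the determinant, which is a positive integer. We obtain an integer solution whose entries are at most $(K+1)!$ in modulus. For this solution, $|w_0+w\cdot v|\leq L:=(K+2)!$, and hence
\begin{align*}
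\ONE_Q\Big(\sum_jv_jx_j\Big)=\frac1{2\pi}\int_{-\pi}^\pi e^{iu(w_0+w\cdot v)}\sum_{l=1}^Le^{-ilu}\,du.
\end{align*}
The $L^1$-norm of the sum on the right is at most $C\log(L+1)\leq C(K+1)^{3/2}$.
\end{proof}

\section{Discretization of measures with a non-negative c.f.}

\begin{lemma}\label{LemDisc}
Let $\tau_0$ be a probability measure on $\R^d$ with $\Phi_{\tau_0}\geq0$, and let $T$ be an invertible matrix with operator norm $\norm{T}$. There is a finitely supported probability measure $\tau$ on $3\Z^d$ with $\Phi_\tau\geq0$, whose image $T\tau$ has Prokhorov distance at most $4\sqrt d\,\norm{T}$ from $\tau_0$.
\end{lemma}

\begin{proof}
The function $\Delta(y):=\prod_j\max\{1-|y_j|,0\}$ has a non-negative integrable Fourier transform. So has
\begin{align*}
t(y):=\int\Delta(y-(3T)^{-1}x)\,\tau_0(dx).
\end{align*}
Both functions are therefore positive definite. For $L>0$, the finitely supported sequence $\Delta(w/L)t(w)$, $w\in\Z^d$, is thus non-negative and positive definite. We take $\tau\{3w\}$ proportional to it, so that $\Phi_\tau\geq0$. The integer translates of $\Delta$ add up to one. Hence, as $L\to\infty$, the image $T\tau$ converges in norm to a measure that arises from $\tau_0$ by moving mass over distances of at most $3\sqrt d\,\norm{T}$. Any sufficiently large $L$ will do.
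\end{proof}

\begin{thebibliography}{99}

\bibitem{ArakZaitsev} Arak, T.V., Zaitsev, A.Yu.: Uniform limit theorems for sums of independent random variables. Proc. Steklov Inst. Math. \textbf{174} (1988)

\bibitem{CooleyTukey} Cooley, J.W., Tukey, J.W.: An algorithm for the machine calculation of complex Fourier series. Math. Comp. \textbf{19}, 297--301 (1965)

\bibitem{Coppersmith} Coppersmith, D.: An approximate Fourier transform useful in quantum factoring. IBM Research Report RC 19642 (1994)

\bibitem{DGJ} Dattner, I., Goldenshluger, A., Juditsky, A.: On deconvolution of distribution functions. Ann. Statist. \textbf{39}, 2477--2501 (2011)

\bibitem{Fan} Fan, J.: On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. \textbf{19}, 1257--1272 (1991)

\bibitem{Fefferman} Fefferman, C.: The multiplier problem for the ball. Ann. of Math. \textbf{94}, 330--336 (1971)

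\bibitem{GoetzeZaitsev} G\"otze, F., Zaitsev, A.Yu.: Estimates for the closeness of convolutions of probability distributions on convex polyhedra. arXiv:1812.07473 (2018)

\bibitem{HallLahiri} Hall, P., Lahiri, S.N.: Estimation of distributions, moments and quantiles in deconvolution problems. Ann. Statist. \textbf{36}, 2110--2134 (2008)

\bibitem{Kaiser} Kaiser, H.: Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742 (2025)

\bibitem{Kaiser2} Kaiser, H.: Deconvolution of distribution functions without integral transforms. arXiv:2510.25916 (2025)

\bibitem{MTT} Muroga, S., Toda, I., Takasu, S.: Theory of majority decision elements. J. Franklin Inst. \textbf{271}, 376--418 (1961)

\bibitem{MMB} Mynbaev, K., Martins-Filho, C., Brown, C.: Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152 (2026)

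\bibitem{Nikolski} Nikolski, N.: In search of the invisible spectrum. Ann. Inst. Fourier \textbf{49}, 1925--1998 (1999)

\bibitem{Ohrysko} Ohrysko, P.: Norm-controlled inversion in measure algebras. arXiv:2609.27714 (2026)

\bibitem{Pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'analyse fonctionnelle 1980--1981, Exp.~5, \'Ecole Polytechnique (1981)

\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

\bibitem{WienerPitt} Wiener, N., Pitt, H.R.: On absolutely convergent Fourier--Stieltjes transforms. Duke Math. J. \textbf{4}, 420--436 (1938)

\end{thebibliography}

\end{document}
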